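# The Exact Limits of Sensor Switching in LQG Control Under Arbitrary Causal Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A controller reads two sets of sensors. One is secure, and the other can be rewritten by an attacker. How much can be gained from the vulnerable set, and at what risk? We answer this question for a known linear time-invariant (LTI) plant with Gaussian noise and quadratic cost that is stabilizable, and detectable from the secure set. The attacker may use any causal strategy. It sees the inputs, the true readings of both sets, and a given linear side channel. We determine exactly which pairs of attack-free and worst-case average costs are achievable. The region is described by semidefinite programs, and switching rules driven by one finite sample test suffice to achieve it. If the plant is observable from the secure set, however noisily, there is no trade-off. The expected total cost can then be kept within $\varepsilon$ of that of the secure-only controller, under every attack and at every horizon, while the total loss without attack is $O(\log(1/\varepsilon))$. This order is optimal whenever the vulnerable set is useful, and no watermark is needed. For an attacker with no side channel we give the region in closed form, and we determine exactly how it grows when the inputs are hidden and can carry a watermark.

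**Index Terms**—Secure control, observer switching, dynamic watermarking, finite sample tests

## I. Introduction

A vehicle that navigates by satellite may also carry cruder instruments that cannot be spoofed. Its designer can ignore the satellite signal and pay an average cost $J_2$, or use every sensor and pay $J_1\le J_2$ for as long as nobody interferes. Hespanhol, Porter, Vasudevan and Aswani [1] proposed testing the vulnerable sensors online and switching to the secure ones after an alarm.

Ideally, such a controller pays $J_1$ when left alone and never pays more than $J_2$. This paper determines when that is possible for linear quadratic Gaussian (LQG) systems, and what can be achieved when it is not.

### A. Detection Results for Dynamic Watermarking

Dynamic watermarking adds a private random signal to the input and looks for it in the measurements [2]. For several classes of plants, it forces undetected attacks to have zero average power [3]. For general LTI plants, [4] proves this for a family of attacks that contains replay. The tests of [1] use finite data, raise finitely many false alarms, and eventually flag the nontrivial attacks in that family. Later work reduces the cost of the watermark by using it sparingly [5].

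These results concern detection. They do not bound the cost of the switched system against an attacker who may behave well in order to be trusted, act in short bursts, or provoke switches on purpose.

### B. Secure Sensors and Fundamental Limits

Worst-case stealthy attacks on a fixed Kalman filter are studied in [6]–[8]. Secure sensors are used to expose linear attacks in [9], and [10] tunes a linear filter against stationary attacks under a constraint on its attack-free error. Switching to a fallback controller with trusted measurements is analyzed in [11]. The closest exact result that we know is the trade-off between security and efficiency of Ren, Yan and Mo [12], which concerns binary hypothesis testing.

We optimize over all policies and all causal attacks. The model is known, the noise is Gaussian, the secure set makes the plant detectable, and both sets are read at every step. Unless stated otherwise, the attacker sees the inputs.

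The first contribution is the exact achievable region (Theorem 4). An attack-free average cost $a$ and a worst-case average cost $b$ are jointly achievable if and only if $b\ge J_2$ and

$$\theta a+(1-\theta)b\ \ge\ J_2-\min_{H\in\mathcal H}|\theta H_0+(1-\theta)H|^2\quad\text{for all }\theta\in[0,1].\tag{1}$$

Here $H_0$ is a filter gain, $|\cdot|$ is a quadratic seminorm, and $\mathcal H$ is an explicit convex set that records what the attacker knows.

The second contribution is a finite-time guarantee (Theorem 2 and Corollary 1). Suppose the plant is observable from the secure set. For every $\varepsilon\in(0,1]$, one switching rule has expected $N$-step cost at most $J_2N+\varepsilon$ under every attack, and at most $J_1N+c\log(2/\varepsilon)$ without attack, for all $N$. The attacker may know the state exactly. If $J_1<J_2$, the logarithm cannot be improved (Theorem 5).

The third contribution concerns an attacker who reads both sensor sets but has no side channel (Theorem 6). The ideal pair $(J_1,J_2)$ is then achievable exactly when the part of the saving $J_2-J_1$ that cannot be verified is at most one quarter of the whole. Hiding the inputs reduces that part by an amount that we compute, and this gives the exact value of watermarking against such an attacker.

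Several ideas are borrowed. Reversing the sign of an innovation is the attack of [6]. Describing attainable estimation covariances by matrix inequalities is familiar from sensor design [13]. Risking only past gains, so as to have bounded regret to a default action, comes from online learning [14], [15]. The correlation argument in Section VII follows [3].

### C. Outline

Section II gives two moment inequalities, and Section III sets up the model. Section IV develops the test, which Section V turns into a switching rule. Section VI proves the matching lower bounds. Section VII treats watermarking, and Section VIII gives examples.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_M^2=x^\top Mx$, and $\preceq$ for the semidefinite order. A *block* is a set of times $\{t,\dots,t+\ell-1\}$. On a given block,

$$\langle g,h\rangle=\frac1\ell\sum_{n=t}^{t+\ell-1}g_nh_n^\top .$$

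We put $g^+_n=g_{n+1}$. Constants $c>0$ and $\rho\in(0,1)$ may change from line to line. They never depend on the attack, the horizon $N$, or $\varepsilon$.

### B. Moment Inequalities

**Lemma 1.** *Let $\chi_{n+1}=\bar A\chi_n+\bar B\bar w_n$, where $\bar A$ is Schur stable, $\chi_0$ is deterministic, and the $\bar w_n$ are i.i.d. with zero mean and finite eighth moment. Let $g_n$ be a fixed linear function of $(\chi_n,\bar w_n)$, with stationary covariance $\Sigma_g$. For $1\le k\le8$ and the block $\{0,\dots,\ell-1\}$,*

$$\mathbb E\|\chi_\ell\|^k\le c(1+\rho^\ell\|\chi_0\|^k),\qquad \mathbb E\|\langle g,g\rangle-\Sigma_g\|^4\le c\,\frac{1+\|\chi_0\|^8}{\ell^2}.$$

*Proof.* The first bound follows from Minkowski's inequality.

By Burkholder's inequality [16], a sum of $\ell$ martingale differences with $L^4$ norms at most $1$ has $L^4$ norm at most $c\sqrt\ell$. Hence $\langle\chi,\bar w\rangle$ and $\langle\bar w,\bar w\rangle-\Sigma_{\bar w}$ have $L^4$ norms at most $c(1+\|\chi_0\|)/\sqrt\ell$.

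Now $\langle\chi^+,\chi^+\rangle-\langle\chi,\chi\rangle=(\chi_\ell\chi_\ell^\top-\chi_0\chi_0^\top)/\ell$. Expanding the left side shows that $\langle\chi,\chi\rangle$ solves the stationary Lyapunov equation up to an error of $L^4$ norm at most $c(1+\|\chi_0\|^2)/\sqrt\ell$. The Lyapunov operator is invertible, and the second bound follows. ∎

The next lemma handles signals that the attacker controls.

**Lemma 2.** *Let $(\mathcal G_n)$ be a filtration, and let $g_n$ be zero-mean scalars such that, for $k\le n$,*

$$\mathbb E[g_kg_n\mid\mathcal G_{n-1}]=\mathbb E[g_kg_n],\qquad|\mathbb E[g_kg_n]|\le c\rho^{n-k}.$$

*Let $h_n$ be scalar and $\mathcal G_{n-1}$-measurable, and let $\mathcal E$ be any event on which $\langle h,h\rangle\le c'$. Then*

$$\mathbb E\big[1_{\mathcal E}|\langle g,h\rangle|\ \big|\ \mathcal G_{t-1}\big]\le c/\sqrt\ell .$$

*The first hypothesis holds if $g_n$ is independent of $\mathcal G_{n-1}$, and $\mathcal G_{n-1}$ is generated by variables jointly Gaussian with $g$ together with seeds independent of all of these.*

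*Proof.* Set $h_n$ to zero as soon as $\sum_{k=t}^nh_k^2>c'\ell$. This preserves measurability and changes nothing on $\mathcal E$. Conditioning each product at the later of its two times gives

$$\mathbb E\Big[\Big(\sum_n g_nh_n\Big)^2\,\Big|\,\mathcal G_{t-1}\Big]=\sum_{k,n}\mathbb E[g_kg_n]\,\mathbb E[h_kh_n\mid\mathcal G_{t-1}]\le c\ell,$$

which proves the bound. For the last claim, the pair $(g_k-\mathbb E[g_k\mid\mathcal G_{n-1}],\,g_n)$ is independent of $\mathcal G_{n-1}$, and $g_n$ has zero mean. ∎

## III. LTI System with Two Sensor Sets

### A. LTI Formulation

Consider

$$x_{n+1}=Ax_n+Bu_n+w_n,\qquad y_n=C_1x_n+\zeta_n+v_n,\qquad s_n=C_2x_n+\eta_n,\tag{2}$$

where $x_n\in\mathbb R^p$, $(y_n,s_n)\in\mathbb R^m$, and $v_n$ is the attack. Let $C$ stack $C_1$ over $C_2$. The noises are mutually independent, i.i.d., zero-mean and Gaussian, with covariances $\Sigma_W,\Sigma_\zeta,\Sigma_\eta\succ0$. We assume that $(A,B)$ is stabilizable and $(A,C_2)$ is detectable. The matrix $A$ may be unstable.

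A *policy* chooses $u_n$ as any measurable function of $y_0,s_0,\dots,y_{n-1},s_{n-1}$ and a random seed. This includes all watermarks, detectors and switching rules.

The attacker observes $o_n=C_ax_n+\vartheta_n$. This vector consists of $C_1x_n+\zeta_n$, $s_n$, and a side channel with its own independent i.i.d. zero-mean Gaussian noise. We require only $C_aC_a^\top+\Sigma_\vartheta\succ0$, so the side channel may be absent or may be the exact state.

Let $P_2$, $P_1$ and $P_a$ be the steady-state Kalman prediction error covariances [17] for the secure set, for both sets, and for $o_n$. Then $\Sigma_W\preceq P_a\preceq P_1\preceq P_2$. All three predictors have Schur stable error dynamics, because $\Sigma_W\succ0$.

We start in steady state: $x_0=\mu_0+f_0$, with independent $\mu_0\sim N(0,P_2-P_a)$ and $f_0\sim N(0,P_a)$. An *attack* chooses $v_n$ as any measurable function of $\mu_0,o_0,u_0,\dots,o_n,u_n$ and its own seed. It may be tailored to the policy, and it need not be bounded, stationary or stealthy.

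Fix weights $Q,R\succ0$. Let $X$ be the stabilizing solution of the control Riccati equation, and put

$$\Gamma=R+B^\top XB,\qquad K=-\Gamma^{-1}B^\top XA,\qquad\Lambda=K^\top\Gamma K.$$

The $N$-step cost is

$$\begin{aligned}\mathcal J_N&=\mathbb E\Big[\sum_{n<N}\big(\|x_n\|_Q^2+\|u_n\|_R^2\big)+\|x_N\|_X^2-\|x_0\|_X^2\Big]\\&=N\operatorname{tr}(X\Sigma_W)+\sum_{n<N}\mathbb E\|u_n-Kx_n\|_\Gamma^2,\end{aligned}\tag{3}$$

where the second line follows by completing squares. The two LQG costs are $J_i=\operatorname{tr}(X\Sigma_W)+\operatorname{tr}(\Lambda P_i)$.

**Definition 1.** A pair $(a,b)$ is *achievable* if, for every $\gamma>0$, some policy has $\limsup_N\mathcal J_N/N\le a+\gamma$ when $v\equiv0$, and $\limsup_N\mathcal J_N/N\le b+\gamma$ under every attack.

### B. Observers

The secure observer is the Kalman predictor

$$\bar x_{n+1}=A\bar x_n+Bu_n+L_2\sigma_n,\qquad\sigma_n=s_n-C_2\bar x_n,\qquad\bar x_0=0.$$

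With $A_2=A-L_2C_2$ and $\delta_n=x_n-\bar x_n$, we have

$$\delta_{n+1}=A_2\delta_n+w_n-L_2\eta_n,\qquad\sigma_n=C_2\delta_n+\eta_n,\tag{4}$$

$$P_2=A_2P_2A_2^\top+\Sigma_W+L_2\Sigma_\eta L_2^\top,\qquad A_2P_2C_2^\top=L_2\Sigma_\eta.\tag{5}$$

The secure-only controller $u_n=K\bar x_n$ has $\mathcal J_N=J_2N$ exactly.

Let $f_n$ and $\nu_n$ be the error and the innovation of the attacker's predictor started at $\mu_0$. Put $\mu_n=\delta_n-f_n$. None of $\delta,\sigma,f,\nu,\mu$ depends on the policy or the attack. The vector $\mu_n$ is a linear function of $\mu_0,\nu_0,\dots,\nu_{n-1}$, and $f_n$ is independent of these variables. Thus $\mu_n$ has covariance $P_2-P_a$.

The joint observer treats the reports as true. With $S=CP_1C^\top+\operatorname{diag}(\Sigma_\zeta,\Sigma_\eta)$ and $G=AP_1C^\top S^{-1/2}$, it is

$$\hat x_{n+1}=A\hat x_n+Bu_n+Gr_n,\qquad r_n=S^{-1/2}\big((y_n,s_n)-C\hat x_n\big),\qquad\hat x_0=0.$$

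Let $T_1$ and $T$ be the rows of $S^{1/2}$ that correspond to $y$ and to $s$, and put $H_0=G-L_2T$. For every $F\in\mathbb R^{p\times m}$ define

$$z^F_{n+1}=A_2z^F_n+Fr_n,\qquad z_0^F=0.\tag{6}$$

Subtracting the two observers gives $\hat x_n-\bar x_n=z_n^{H_0}$. So under every attack,

$$(y_n,s_n)=C(\bar x_n+z_n^{H_0})+S^{1/2}r_n,\qquad\sigma_n=C_2z_n^{H_0}+Tr_n.\tag{7}$$

Our rules will apply $u_n=K(\bar x_n+\alpha_nz^F_n)$ with $\alpha_n\in\{0,1\}$. For $F=H_0$ this switches between the two observers. By (3),

$$\mathcal J_N=J_2N+\sum_{n<N}\mathbb E[\alpha_nV_n],\qquad V_n=\|\delta_n-z_n^F\|_\Lambda^2-\|\delta_n\|^2_\Lambda.\tag{8}$$

### C. Gains That an Attacker Can Conceal

For $p\times m$ matrices $F$ and $H$, define

$$Z(F,H)=\sum_{k\ge0}A_2^kFH^\top(A_2^\top)^k,\qquad(F,H)=\operatorname{tr}\big(\Lambda Z(F,H)\big).$$

Write $Z(H)=Z(H,H)$ and $|H|^2=(H,H)$.

**Definition 2.** The set $\mathcal H$ consists of the matrices $H$ such that

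$$C_2A_2^k(H-H_0)=0\quad(0\le k<p),\tag{9a}$$

$$A_2Z(H,H_0)C_2^\top+HT^\top=0,\tag{9b}$$

$$Z(H)\preceq P_2-P_a.\tag{9c}$$

We put $J(F,H)=J_2+|F|^2-2(F,H)$ and $\beta(F)=\max_{H\in\mathcal H}J(F,H)$.

The matrix $H$ will be the true correlation between $\delta_{n+1}$ and $r_n$. Condition (9a) says that later secure readings do not contradict the reports. Equivalently, the columns of $H-H_0$ lie in the unobservable subspace $\mathcal N$ of $(A,C_2)$. Condition (9b) says that $\delta_{n+1}$ is uncorrelated with $\sigma_n$. Condition (9c) says that the reports reveal no more than the attacker knows.

**Proposition 1.** *We have $Z(H_0)=P_2-P_1$ and $J(F,H_0)=J_1+|F-H_0|^2$. The set $\mathcal H$ is compact and convex, and it contains $H_0$. For each $\theta$, the minimum in (1) is the value of a semidefinite program.*

*Proof.* The definitions and the filter Riccati equation give

$$TT^\top=C_2P_1C_2^\top+\Sigma_\eta,\quad GT^\top=AP_1C_2^\top,\quad GG^\top=AP_1A^\top+\Sigma_W-P_1.$$

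Hence

$$H_0H_0^\top=A_2P_1A_2^\top+\Sigma_W+L_2\Sigma_\eta L_2^\top-P_1,\qquad H_0T^\top=A_2P_1C_2^\top-L_2\Sigma_\eta.$$

Comparison with (5) gives $Z(H_0)=P_2-P_1$ and (9b) for $H_0$. So $H_0\in\mathcal H$ and $|H_0|^2=J_2-J_1$, which yields the formula for $J(F,H_0)$.

Conditions (9a) and (9b) are affine in $H$. Condition (9c) holds exactly when some symmetric $Y\preceq P_2-P_a$ satisfies $Y-A_2YA_2^\top\succeq HH^\top$. By a Schur complement, this is a linear matrix inequality. The objective in (1) is a convex quadratic. Finally, $\mathcal H$ is closed, and it is bounded because $HH^\top\preceq Z(H)$. ∎

## IV. A Finite Sample Test That Bounds the Cost

Fix $F$. Let $\varphi_n$ stack the vectors $z_n^M$ as $M$ runs over a basis of $\mathbb R^{p\times m}$, so that every $z^M_n$ is a linear function of $\varphi_n$. Put $\psi_n=(r_n,\varphi_n)$, and let $\Sigma_\psi$ be its attack-free stationary covariance. In that regime $r_n$ is white with covariance $I$.

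Given $\tau\in(0,1]$, a block *passes* if

$$\|\langle\psi,\psi\rangle-\Sigma_\psi\|\le\tau\qquad\text{and}\qquad\|\psi_t\|^2+\|\varphi_{t+\ell}\|^2\le\tau\ell.\tag{10}$$

There is a constant $c_0$, independent of $\tau$ and $\ell$, such that $\sum_n\|z_n^F\|^2_\Lambda\le c_0\ell$ on every block that passes. Within a block, let

$$I_n=1\Big\{\sum_{k=t}^n\|z_k^F\|_\Lambda^2\le c_0\ell\Big\}.$$

The controller knows $I_n$ before it chooses $u_n$. If $I_n=0$, the block is certain to fail.

The analysis also uses a quantity that the controller cannot see. Let $\omega_n=(\delta_n,f_n,w_n,\eta_n)$, with stationary covariance $\Sigma_\omega$, and put

$$\Xi=\|\langle\omega,\omega\rangle-\Sigma_\omega\|+\frac{\|\delta_t\|^2+\|\delta_{t+\ell}\|^2}{\ell}+1_{\rm pass}\,\|\langle(f,w,\eta),\varphi\rangle\|.$$

**Theorem 1.** *Let $c_1=2c_0+\operatorname{tr}(\Lambda P_2)$. For every $\gamma>0$ there are $\tau$ and $c$ such that, for every attack, block and realization,*

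$$\frac1\ell\sum_nI_n\max\{V_n,0\}\le c_1+c\,\Xi.\tag{11}$$

*If the block passes, then also*

$$\frac1\ell\sum_nV_n\le\beta(F)-J_2+\gamma+c\,\Xi.\tag{12}$$

*Proof.* The bound $V_n\le2\|z_n^F\|_\Lambda^2+\|\delta_n\|^2_\Lambda$ gives (11). When $\Xi>\tau$, (11) implies (12) after increasing $c$ by an amount that depends on $\tau$.

Assume now that the block passes and that $\Xi\le\tau$. Write $\approx$ for equality up to $O(\tau)$, uniformly over attacks, blocks and bounded matrices $M,M'$. The test gives

$$\langle r,r\rangle\approx I,\qquad\langle r,z^M\rangle\approx0,\qquad\langle z^M,z^{M'}\rangle\approx Z(M,M').$$

Put $H=\langle\delta^+,r\rangle$. By Cauchy–Schwarz, $H$ is bounded by a constant. The end terms of the block are $O(\tau)$, and $\langle w-L_2\eta,z^M\rangle\approx0$. So (4) and (6) give

$$\langle\delta,z^M\rangle\approx\langle\delta^+,(z^M)^+\rangle\approx A_2\langle\delta,z^M\rangle A_2^\top+HM^\top.$$

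Inverting the Lyapunov operator yields

$$\langle\delta,z^M\rangle\approx Z(H,M).\tag{13}$$

We check that $H$ nearly satisfies (9).

First, computing $\langle\sigma,z^M\rangle$ from (4) and from (7) gives $C_2Z(H-H_0,M)\approx0$. Taking $M=H-H_0$ shows that $C_2Z(H-H_0)C_2^\top\approx0$. The exact form of this relation is (9a).

Second, $\delta_{n+1}$ and $\sigma_n$ are linear in $\omega_n$ and are uncorrelated by (5). So (7) and (13) give

$$0\approx\langle\delta^+,\sigma\rangle\approx A_2Z(H,H_0)C_2^\top+HT^\top.$$

Third, $\langle f,z^H\rangle\approx0$, so $\langle\mu,z^H\rangle\approx Z(H)$. Therefore

$$0\preceq\langle\mu-z^H,\mu-z^H\rangle\approx P_2-P_a-Z(H).$$

Any bounded sequence of matrices that satisfies these three relations with $\tau\to0$ has all its limit points in $\mathcal H$. Hence, for small $\tau$, we have $J(F,H)\le\beta(F)+\gamma/2$ uniformly. Finally,

$$\frac1\ell\sum_nV_n=\operatorname{tr}\Lambda\big(\langle z^F,z^F\rangle-2\langle\delta,z^F\rangle\big)\approx J(F,H)-J_2 .$$

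This gives (12) for small $\tau$. ∎

Our rule will choose $\alpha_n$ from past data and a fresh variable $U_n$, uniform on $[0,1]$. Let $\mathcal G_n$ be generated by $\mu_0$, the attacker's seed, $\nu_0,\dots,\nu_n$ and $U_0,\dots,U_n$. By induction, everything that either party has seen up to time $n$ is $\mathcal G_n$-measurable. In particular, $\varphi_n$ is $\mathcal G_{n-1}$-measurable.

**Proposition 2.** *For such a rule, every attack, and every $\mathcal G_{t-1}$-measurable weight $q\ge0$,*

$$\mathbb E[q\,\Xi]\le c\,\ell^{-1/2}\,\mathbb E\big[q(1+\|\delta_t\|^2+\|f_t\|^2)\big].$$

*Proof.* For the first two terms of $\Xi$, condition on the whole past and apply Lemma 1 to the state $(\delta_n,f_n)$. For the third, apply Lemma 2 entry by entry, using that $(f_n,w_n,\eta_n)$ is independent of $\mathcal G_{n-1}$. ∎

## V. A Switching Rule with Bounded Risk

Fix $b\ge J_2$ with $b>\beta(F)$. Put $\gamma=\min\{1,(b-\beta(F))/3\}$ and $c_2=4c_1+2$. Take $\tau$ from Theorem 1, and let $\ell$ be a large integer that is fixed in the proof below.

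The rule keeps a *stake* $q_j$, starting from $q_0=\varepsilon/c_2$. It runs in consecutive blocks, with block $j$ starting at time $t_j$ and $t_0=0$.

- Block $j$ has length $\ell_j=\max\{\ell,\lceil q_j\rceil\}$ and switching probability $\lambda_j=\min\{1,q_j/\ell\}$.
- In this block, $\alpha_n=I_n\,1\{U_n\le\lambda_j\}$.
- If the block passes, then $q_{j+1}=(1+\gamma/c_2)q_j$. Otherwise $q_{j+1}=q_j/2$.

Note that $q_j\le\lambda_j\ell_j\le2q_j$ and $q_{j+1}\le2q_j$. There is no watermark and no dwell time.

**Theorem 2.** *Let $b\ge J_2$ and $b>\beta(F)$. There are $\ell$ and $c$ such that, for all $\varepsilon\in(0,1]$ and all $N$, the rule satisfies*

$$\mathcal J_N\le bN+\varepsilon\quad\text{under every attack},\tag{14}$$

$$\mathcal J_N\le J(F,H_0)N+c\log(2/\varepsilon)\quad\text{when }v\equiv0.\tag{15}$$

*When $v\equiv0$, the expected total number of steps with $\alpha_n=0$ is at most $c\log(2/\varepsilon)$.*

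*Proof of (14).* Let $j(n)$ be the block that contains $n$. The variable $U_n$ is independent of $(\mathcal G_{n-1},\delta_n)$, and $b\ge J_2$. So (8) gives

$$\mathcal J_N-bN\le\mathbb E\sum_{n<N}\lambda_{j(n)}I_n\,(V_n-b+J_2).$$

Call a block *good* if it lies within the horizon and passes. By Theorem 1, a good block contributes at most $-2\gamma q_j+cq_j\Xi_j$. Any other block that starts before $N$ contributes at most $2c_1q_j+cq_j\Xi_j$.

Put $\bar q_j=q_j1\{t_j<N\}$ and $m_j=\mathbb E[\bar q_j(\|\delta_{t_j}\|^2+\|f_{t_j}\|^2)]$. Then $m_0\le cq_0$. Since $\bar q_{j+1}\le2\bar q_j$, Lemma 1 gives

$$m_{j+1}\le c\,\mathbb E\bar q_j+c\rho^\ell m_j.$$

The $m_j$ are finite and vanish for $j\ge N$. For large $\ell$, summation therefore gives $\sum_jm_j\le c\sum_j\mathbb E\bar q_j$.

The pair $(t_j,q_j)$ takes finitely many values and is known before block $j$ starts. Applying Proposition 2 for each value gives

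$$\sum_j\mathbb E[\bar q_j\Xi_j]\le c\,\ell^{-1/2}\sum_j\mathbb E\bar q_j.$$

For large $\ell$, the terms containing $\Xi_j$ thus contribute at most $\gamma\sum_j\mathbb E\bar q_j$ in total.

We may consequently charge $-\gamma q_j$ to each good block and $(2c_1+1)q_j=c_2q_j/2$ to each other block. For a completed block, the charge equals $c_2(q_j-q_{j+1})$ in both cases. An unfinished last block is charged less than $c_2q_j$. The charges telescope to at most $c_2q_0=\varepsilon$.

*Proof of the remaining claims.* Let $v\equiv0$. Then $\chi_n=(x_n-\hat x_n,\varphi_n)$ is the state of a stable linear system driven by the noise alone, and $\delta_n$ is linear in $\chi_n$. In steady state, $x_n-\hat x_n$ is uncorrelated with past residuals. So $\mathbb EV_n$ converges geometrically to $J(F,H_0)-J_2$. Since $V_n\ge-\|\delta_n\|_\Lambda^2$, it suffices by (8) to prove

$$\mathbb E\sum_{n\ge0}(1-\alpha_n)(1+\|\delta_n\|^2)\le c\log(2/\varepsilon).\tag{16}$$

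Put $Y_j=1+\|\chi_{t_j}\|^8$. Lemma 1 and Markov's inequality give

$$\mathbb P(\text{block }j\text{ fails}\mid\text{past})\le cY_j/\ell_j^2,\qquad\mathbb E[Y_{j+1}\mid\text{past}]\le c+c\rho^\ell Y_j,\tag{17}$$

with $c$ independent of $\ell$. Hence $\pi_j=\mathbb Eq_j^{-1/2}$ and $\pi_j'=\mathbb E[Y_jq_j^{-1/2}]$ satisfy

$$\begin{bmatrix}\pi_{j+1}\\ \pi'_{j+1}\end{bmatrix}\le\begin{bmatrix}(1+\gamma/c_2)^{-1/2}&c\ell^{-2}\\ c&c\rho^\ell\end{bmatrix}\begin{bmatrix}\pi_j\\ \pi_j'\end{bmatrix}$$

entrywise. As $\ell\to\infty$, this matrix tends to a triangular matrix with spectral radius below one. Fix $\ell$ so large that its spectral radius is below one, that $\sup_j\mathbb EY_j\le c$, and that the first part of the proof applies. From now on constants may depend on $\ell$. We obtain $\pi_j'\le c\rho^j\varepsilon^{-1/2}$.

Consider the conditional contribution of block $j$ to (16). If $q_j<\ell$, the block has length $\ell$ and contributes at most $cY_j$. If $q_j\ge\ell$, then $\alpha_n=0$ only when the block fails. Hölder's inequality and (17) then bound the contribution by

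$$c\,\ell_j\,(Y_j/\ell_j^2)^{3/4}\,Y_j^{1/4}\le cY_jq_j^{-1/2}.$$

In both cases it is at most $cY_j\min\{1,q_j^{-1/2}\}$. So the left side of (16) is at most

$$c\sum_j\min\{1,\rho^j\varepsilon^{-1/2}\}\le c\log(2/\varepsilon).\qquad∎$$

**Corollary 1.** *Suppose $(A,C_2)$ is observable. For every $\varepsilon\in(0,1]$, one policy satisfies, for all $N$,*

$$\mathcal J_N\le J_2N+\varepsilon\ \text{ under every attack},\qquad\mathcal J_N\le J_1N+c\log(2/\varepsilon)\ \text{ when }v\equiv0.$$

*Proof.* Condition (9a) gives $\mathcal H=\{H_0\}$, so $\beta(H_0)=J_1$. If $J_1<J_2$, apply Theorem 2 with $F=H_0$ and $b=J_2$. Otherwise use the secure-only controller. ∎

**Remark 1.** In Sections IV and V, Gaussianity is needed only to apply Lemma 2 to $f_n$. If the attacker sees the state, then $f_n=w_{n-1}$ for $n\ge1$, and the hypothesis of that lemma follows from independence.

Against this attacker, Theorem 2 and Corollary 1 therefore hold for any zero-mean laws of the noises, $\mu_0$ and $f_0$ that have the stated covariances and finite eighth moments. This includes bounded noise, as in [1]. The numbers $J_1$ and $J_2$ are then the costs of the two Kalman-filter controllers.

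## VI. Attacks That Limit Every Policy

### A. Imitation Attacks

Theorem 1 shows that the test confines the attacker to $\mathcal H$. We now show that each point of $\mathcal H$ can be reached without changing the law of anything the controller sees.

**Theorem 3.** *For every $H\in\mathcal H$ there is an attack with the following property. For every policy, every $N$ and every $\theta\in[0,1]$, the attack-free cost $\mathcal J^0_N$ and the attacked cost $\mathcal J_N^H$ satisfy*

$$\theta\mathcal J_N^0+(1-\theta)\mathcal J_N^H\ge N\big(J_2-|\theta H_0+(1-\theta)H|^2\big).$$

*Proof.* Put $P=P_2-Z(H)$, so that $P\succeq P_a$ by (9c). The attacker generates a sequence $\tilde r_n$ and runs two copies $\tilde z^H_n,\tilde z^{H_0}_n$ of (6) driven by it.

*Initialization.* Consider the zero-mean Gaussian law under which:

- $(\tilde z_0^H,\tilde z_0^{H_0})$ has covariance blocks $Z(H)$, $Z(H,H_0)$ and $Z(H_0)$;
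- $\mu_0-\tilde z_0^H$ is independent of this pair and has covariance $P-P_a$.

This law gives $\mu_0$ its correct covariance. The attacker draws the pair from its conditional law given $\mu_0$. By (9a), $\tilde z_n^H-\tilde z_n^{H_0}$ starts in $\mathcal N$ and stays there.

*Induction.* Let $\mathcal I_n$ be generated by the initial pair and $\tilde r_0,\dots,\tilde r_{n-1}$. All variables in the construction are jointly Gaussian. Suppose that $\xi_n=\delta_n-\tilde z_n^H$ is independent of $\mathcal I_n$ and has covariance $P$, as is true for $n=0$. At time $n$ the attacker knows

$$\tilde\sigma_n=\sigma_n-C_2\tilde z_n^H=C_2\xi_n+\eta_n,$$

$$\tilde\mu_n=\mu_{n+1}-A_2\tilde z_n^H=A_2\xi_n+w_n-L_2\eta_n-f_{n+1}.$$

The error $f_{n+1}$ is independent of $(\tilde\sigma_n,\tilde\mu_n,\mathcal I_n)$, and the pair $(\tilde\sigma_n,\tilde\mu_n)$ is independent of $\mathcal I_n$. By (9a), $Z(H)C_2^\top=Z(H,H_0)C_2^\top$ and $C_2PC_2^\top=C_2P_1C_2^\top$. Using (5) and (9b), we find

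$$\begin{aligned}\operatorname{Cov}(\tilde\sigma_n)&=C_2PC_2^\top+\Sigma_\eta=TT^\top,\\ \operatorname{Cov}(\tilde\mu_n,\tilde\sigma_n)&=A_2PC_2^\top-L_2\Sigma_\eta=-A_2Z(H)C_2^\top=HT^\top,\\ \operatorname{Cov}(\tilde\mu_n)&=P_2-A_2Z(H)A_2^\top-P_a=HH^\top+P-P_a.\end{aligned}$$

So $(\tilde\sigma_n,\tilde\mu_n)$ has the law of $(Tr,Hr+g)$, where $r\sim N(0,I)$ and $g\sim N(0,P-P_a)$ are independent. The attacker draws $\tilde r_n$ from the conditional law of $r$ given this pair.

Then $\tilde r_n\sim N(0,I)$ is independent of $\mathcal I_n$, and $T\tilde r_n=\tilde\sigma_n$. Moreover, $\xi_{n+1}=(\tilde\mu_n-H\tilde r_n)+f_{n+1}$ is independent of $\mathcal I_{n+1}$ and has covariance $P$. This completes the induction.

*Reports.* The attacker sends $y_n=C_1(\bar x_n+\tilde z_n^{H_0})+T_1\tilde r_n$. Since $T\tilde r_n=\tilde\sigma_n$ and $C_2\tilde z_n^H=C_2\tilde z_n^{H_0}$,

$$(y_n,s_n)=C(\bar x_n+\tilde z_n^{H_0})+S^{1/2}\tilde r_n.\tag{18}$$

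Thus $d_n=u_n-K\bar x_n$ is a fixed function of the policy's seed, $\tilde z_0^{H_0}$ and $\tilde r_0,\dots,\tilde r_{n-1}$. It is independent of $\xi_n$, and so

$$\mathbb E\|u_n-Kx_n\|^2_\Gamma=\operatorname{tr}(\Lambda P_2)-|H|^2+\mathbb E\|d_n-K\tilde z_n^H\|_\Gamma^2.\tag{19}$$

*Comparison.* Without attack, write $x_0$ as the sum of independent Gaussian vectors $\tilde z_0^{H_0}$ and $x_0-\tilde z_0^{H_0}$, with covariances $P_2-P_1$ and $P_1$. Draw $\tilde z^H_0$ from its conditional law given $\tilde z^{H_0}_0$.

The Kalman predictor started at $\tilde z_0^{H_0}$ has i.i.d. normalized innovations $\tilde r_n$, and (18) holds again. Hence $(d_n,\tilde z_n^{H_0},\tilde z_n^H)$ has the same law as under the attack, while (19) holds with $H_0$ in place of $H$.

For any $d_n$,

$$\theta\|d_n-K\tilde z_n^{H_0}\|_\Gamma^2+(1-\theta)\|d_n-K\tilde z_n^H\|_\Gamma^2\ge\theta(1-\theta)\|\tilde z_n^H-\tilde z_n^{H_0}\|_\Lambda^2.$$

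By stationarity, the right side has mean $\theta(1-\theta)|H-H_0|^2$. The theorem now follows from (3), (19) and the identity

$$\theta|H_0|^2+(1-\theta)|H|^2-\theta(1-\theta)|H-H_0|^2=|\theta H_0+(1-\theta)H|^2.\qquad∎$$

### B. The Achievable Region

We can now prove the main theorem.

**Theorem 4.** *In the model of Section III, $(a,b)$ is achievable if and only if $b\ge J_2$ and (1) holds. The rules of Section V suffice for every achievable pair. In particular, $(J_1,J_2)$ is achievable if and only if*

$$2\min_{H\in\mathcal H}(H_0,H)\ge J_2-J_1.\tag{20}$$

*Proof.* Theorem 3 shows that (1) is necessary. If the attacker reports $y_n=0$, then $\delta_n$ is independent of $d_n$, so $\mathcal J_N\ge J_2N$. Thus $b\ge J_2$ is also necessary.

For sufficiency, consider the convex set

$$\mathcal S=\{(a,b):a\ge J(F,H_0)\text{ and }b\ge\beta(F)\text{ for some }F\}.$$

By Theorem 2, every point of its closure with $b\ge J_2$ is achievable.

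Suppose $(a,b)$ lies outside the closure. A separating line has a nonnegative normal, so for some $\theta\in[0,1]$,

$$\theta a+(1-\theta)b<\theta J(F,H_0)+(1-\theta)\beta(F)\quad\text{for every }F.$$

Let $F$ minimize $|\cdot|$ over the compact convex set $\mathcal M=\theta H_0+(1-\theta)\mathcal H$. The first-order condition gives $\min_{M\in\mathcal M}(F,M)=|F|^2$. The right side above then equals $J_2-|F|^2$, so (1) fails.

At $(J_1,J_2)$, condition (1) reads $|\theta H_0+(1-\theta)H|^2\ge\theta|H_0|^2$ for all $H\in\mathcal H$. For $\theta<1$ this is

$$2\theta(H_0,H)+(1-\theta)|H|^2\ge\theta|H_0|^2,$$

which holds for all such $\theta$ and $H$ exactly when (20) does. ∎

### C. Simulation Attacks

An attacker who fabricates the reports from the secure readings shows that the logarithm in Corollary 1 is necessary when $J_1<J_2$.

**Theorem 5.** *Let $a<J_2$. There is $c>0$ such that the following holds for all small $\varepsilon>0$. If a policy has $\mathcal J_N\le J_2N+\varepsilon$ for every $N$ and every attack, then its attack-free cost satisfies $\mathcal J^0_N\ge aN+c\log(1/\varepsilon)$ for some $N$.*

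*Proof.* Put $\check y_n=y_n-C_1\bar x_n$. Without attack, $(\check y_n,\sigma_n)$ is a Gaussian process that does not depend on the policy. The deviation $d_n$ is a function of its past and of the policy's seed.

Let the attacker draw $\check y_n$ from its attack-free conditional law given $\sigma_n$ and the earlier pairs, using fresh randomness. Write $\mathbb E'$ for expectation under this attack. Then $\delta_n$ is independent of $d_n$, so the hypothesis and (3) give $\sum_n\mathbb E'\|d_n\|_\Gamma^2\le\varepsilon$.

Let $L_N$ be the ratio of the attack-free density of the first $N$ pairs to their attacked density. The factors for $\check y_n$ cancel. Under the attack, $\sigma_n$ is independent of the earlier pairs. Without attack, its conditional covariance is at least $\Sigma_\eta$. Hence

$$\mathbb E\log L_N\le\frac N2\log\frac{\det(C_2P_2C_2^\top+\Sigma_\eta)}{\det\Sigma_\eta}\le cN.$$

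The negative part of $\log L_N$ has mean at most $\mathbb EL_N^{-1}=1$. So the event $\mathcal E=\{L_N>\varepsilon^{-1/2}\}$ has attack-free probability at most $cN/\log(1/\varepsilon)$. A change of measure also gives $\mathbb E[1_{\mathcal E^c}\sum_{n<N}\|d_n\|_\Gamma^2]\le\varepsilon^{1/2}$.

The saving at step $n$ is $\|\delta_n\|_\Lambda^2-\|d_n-K\delta_n\|_\Gamma^2$. Bound it by $\|\delta_n\|_\Lambda^2$ on $\mathcal E$, and by $2\|d_n\|_\Gamma\|\delta_n\|_\Lambda$ elsewhere. Cauchy–Schwarz yields

$$J_2N-\mathcal J_N^0\le cN\sqrt{N/\log(1/\varepsilon)}+c\,\varepsilon^{1/4}\sqrt N.$$

Take $N=\lfloor c'\log(1/\varepsilon)\rfloor$ with $c'$ small. For small $\varepsilon$, the right side is at most $(J_2-a)N/2$, and the claim follows. ∎

## VII. The Value of a Dynamic Watermark

In this section the attacker has no side channel, so $P_a=P_1$. We compare the attacker of Section III with one whose strategy may not use the inputs, as is assumed in dynamic watermarking.

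Put $A_1=A-GS^{-1/2}C$ and $W_k=S^{-1/2}CA_1^kB$. Let $\Pi$ and $\Pi_e$ be the orthogonal projectors onto

$$\mathcal K=\{r:Tr=0,\ H_0r\in\mathcal N\},\qquad\mathcal K_e=\{r\in\mathcal K:W_k^\top r=0\text{ for }0\le k<p\}.$$

Residuals in $\mathcal K$ predict nothing about the secure readings. Those in $\mathcal K_e$ also do not respond to the input. Define $\Delta=|H_0\Pi|^2$ and $\Delta_e=|H_0\Pi_e|^2$, so that $\Delta_e\le\Delta\le J_2-J_1$.

**Theorem 6.** *Suppose the attacker has no side channel.*

*(a) If it sees the inputs, then $(a,b)$ is achievable if and only if*

$$a\ge J_1,\qquad b\ge J_2,\qquad\sqrt{a-J_1}+\sqrt{b-J_1}\ge2\sqrt\Delta.\tag{21}$$

*In particular, $(J_1,J_2)$ is achievable if and only if $4\Delta\le J_2-J_1$.*

*(b) If it does not see the inputs, the same statements hold with $\Delta_e$ in place of $\Delta$.*

Thus hiding the inputs enlarges the region exactly when $\Delta_e<\Delta$ and $4\Delta>J_2-J_1$.

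*Proof of (a).* Let $H\in\mathcal H$ and $D=H-H_0$, and let $O$ be the observability matrix of $(A_2,C_2)$. The matrix $Z(H_0)-Z(H)$ is positive semidefinite by (9c), and $O(Z(H_0)-Z(H))O^\top=0$ by (9a). So it annihilates $O^\top$, which gives $Z(D,H_0)O^\top=0$.

The range of $O^\top$ is invariant under $A_2^\top$. The Lyapunov equation for $Z(D,H_0)$ therefore gives $DH_0^\top O^\top=0$. Also, (9b) gives $DT^\top=0$. Hence $D=D\Pi$. Since $Z(H)=Z(H\Pi)+Z(H(I-\Pi))$, we conclude that

$$H(I-\Pi)=H_0(I-\Pi),\qquad|H\Pi|^2\le\Delta.\tag{22}$$

Conversely, $H_0(I-\lambda\Pi)$ satisfies (9) for $0\le\lambda\le2$, because $T\Pi=0$ and the columns of $H_0\Pi$ lie in $\mathcal N$. So the minimum in (1) equals $|H_0|^2-\Delta+\max\{2\theta-1,0\}^2\Delta$.

When $b\ge J_2$, inequality (1) holds at $\theta=0$, and for $\theta\le1/2$ it follows from the case $\theta=1/2$. Thus (1) is equivalent to

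$$\theta(a-J_1)+(1-\theta)(b-J_1)\ge4\theta(1-\theta)\Delta\quad\text{for all }\theta\in[0,1].\tag{23}$$

The case $\theta=1$ is $a\ge J_1$. Dividing by $\theta(1-\theta)$ and minimizing over $\theta\in(0,1)$ gives the last inequality in (21).

*Proof of (b), necessity.* Let $\bar\nu_n=S^{-1/2}\nu_n$, so that $\mu_{n+1}=A_2\mu_n+H_0\bar\nu_n$. In the proof of Theorem 3, take $H=H_0(I-2\Pi_e)$. Then $\tilde z_0^H=\mu_0$. The choice $\tilde r_n=(I-2\Pi_e)\bar\nu_n$ has all the properties required there, with $\tilde z_n^H=\mu_n$. The resulting attack is

$$v_n=C_1(\tilde z_n^{H_0}-\tilde z_n^H)-2T_1\Pi_e\bar\nu_n,$$

and the difference $\tilde z^{H_0}-\tilde z^H$ is driven by $-2H_0\Pi_e\bar\nu_n$.

So after the initial draw, the attacker needs only $\Pi_e\bar\nu_n$. The inputs enter the computation of this vector through the matrices $\Pi_eW_k$, which vanish for all $k$ by the Cayley–Hamilton theorem. The attack can therefore be run without the inputs, and it gives (23) with $\Delta_e$. Reporting $y_n=0$ again gives $b\ge J_2$.

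*Proof of (b), sufficiency.* Add an i.i.d. watermark $e_n\sim N(0,\kappa I)$ to the input, and count $Be_n$ as process noise. This gives a plant of the form (2) with noise covariance $\Sigma_W+\kappa BB^\top$. The true average cost exceeds that of the new plant by $\kappa\operatorname{tr}R$. Until the last step, all quantities refer to the new plant. Its initial state is not in steady state, which changes (8) by $O(1)$.

*The rule.* Fix $\lambda\in[0,1]$ and $F=H_0(I-\lambda\Pi_e)$. Append $r_{n-k}$ and $e_{n-k}$, for $1\le k\le p$, to the test vector $\psi_n$, with zeros at negative times. Use blocks of lengths $\ell_j=\ell+j$, where $\ell>p$. Keep $\alpha_n=1$ until a block fails or $I_n=0$, and keep $\alpha_n=0$ afterwards.

Until that time the loop agrees with the one in which $\alpha\equiv1$, so we analyze the tests in the latter. There the input without its watermark is a function of the past reports and secure readings. Hence $r_n$ is $\mathcal G_n$-measurable.

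*The error terms.* For $0\le k<p$, put

$$g_n^k=e_{n-1-k}-\kappa\sum_{i=0}^kW_{k-i}^\top\bar\nu_{n-i}.$$

Append $\bar\nu_n$ to $\omega_n$. Add to $\Xi_j$ the terms $1_{\rm pass}\|\langle g^k,r\rangle\|$ and $\|\bar\nu_{t_j-1-k}\|^2/\ell_j$.

Suppose first that $f_0$ has the steady-state covariance of the new plant. Then $\bar\nu_n$ is white and $\operatorname{Cov}(\bar\nu_n,e_{n-1-k})=\kappa W_k$, so $g^k_n$ is independent of $\mathcal G_n$. Lemmas 1 and 2 give $\mathbb E\Xi_j\le c\ell_j^{-1/2}$ for $j\ge1$.

The true covariance of $f_0$ is positive definite and no larger than the one just assumed. Its density is therefore at most a constant times the assumed density, and the bound on $\mathbb E\Xi_j$ persists.

*The test.* Consider a block that passes and has $\Xi\le\tau$. Now write $\approx$ for an error that tends to zero uniformly as $\tau\to0$. The watermark entries of (10) give

$$\sum_{i=0}^kW_{k-i}^\top\langle\bar\nu_{\cdot-i},r\rangle\approx W_k^\top.\tag{24}$$

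We claim, by induction on $k$, that the average of $\|W_k^\top(\bar\nu_n-r_n)\|^2$ over the block is $\approx0$. If this holds below $k$, we may replace $\bar\nu$ by $r$ in the terms of (24) with $i\ge1$. Those terms are then $\approx0$ by (10). So $W_k^\top\langle\bar\nu,r\rangle\approx W_k^\top$. Since $\langle r,r\rangle\approx\langle\bar\nu,\bar\nu\rangle\approx I$, expanding the square proves the claim.

The matrix $H=\langle\delta^+,r\rangle$ in the proof of Theorem 1 thus also satisfies

$$HW_k\approx\langle\delta^+,\bar\nu\rangle W_k\approx H_0W_k.$$

Its limit points therefore obey (22) with $\Pi_e$ and $\Delta_e$. For these points, Cauchy–Schwarz gives $J(F,H)\le J_1+(2-\lambda)^2\Delta_e$. So (12) holds with this number in place of $\beta(F)$.

*The costs.* Up to time $N$ there are $O(\sqrt N)$ blocks, each of length $O(\sqrt N)$. Hence $\sum_j\ell_j\mathbb E\Xi_j=o(N)$. By (11), the first block and the one failed or unfinished block add $o(N)$ in expectation. The average cost under any attack is thus at most

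$$\max\{J_2,\ J_1+(2-\lambda)^2\Delta_e+\gamma\}.$$

Without attack, Lemma 1 bounds the probability of ever switching by $\sum_jc/(\ell+j)^2=O(1/\ell)$. By Cauchy–Schwarz, the average cost is then at most $J_1+\lambda^2\Delta_e+O(\ell^{-1/2})$.

*The limit.* Let $\kappa\to0$. The Riccati solutions converge to those of the original plant. Every limit point of the projectors $\Pi_e$ projects onto a subspace of the original $\mathcal K_e$. So the upper limit of $\Delta_e$ is at most its original value.

Given $(a,b)$ satisfying (21) with $\Delta_e$, take the largest $\lambda\in[0,1]$ with $J_1+\lambda^2\Delta_e\le a$. Then $J_1+(2-\lambda)^2\Delta_e\le b$. Choosing $\kappa$ and $\gamma$ small, and then $\ell$ large, shows that $(a,b)$ is achievable. ∎

## VIII. Examples

*Lane keeping.* In the vehicle model of [1], the secure set measures heading error, lateral error and distance. Successive values of these determine the two remaining states, so the plant is observable. With both sets read at every step, Corollary 1 and Remark 1 apply to that model with its uniform noise.

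*One loop secures another.* Take two independent scalar loops and no side channel. The first has a secure and a vulnerable sensor. The second is stable and has only a vulnerable sensor. Let $g_1,g_2>0$ be the savings that the vulnerable sensors bring. Then $\Delta=g_2$ and $\Delta_e=0$.

With visible inputs, $(J_1,J_2)$ is achievable exactly when $g_1\ge3g_2$. The second sensor can never be verified, but the attacker must keep delivering the saving $g_1$ for that sensor to remain in use. With hidden inputs, $(J_1,J_2)$ is always achievable.

*The attacker's knowledge matters.* Let $A=I/2$, $B=\Sigma_W=I$, $C_1=[1\ \ 1]$ and $C_2=[1\ \ 0]$, with diagonal $Q$ and $R$. Put $g_i=\Lambda_{ii}(P_2-P_1)_{ii}$. The scalar report helps to predict the first state, so $\mathcal K=\{0\}$. Hence $(J_1,J_2)$ is achievable when there is no side channel.

If the attacker sees the state, then $H=\operatorname{diag}(1,-1)H_0$ lies in $\mathcal H$, and $(H_0,H)=g_1-g_2$. Condition (20) fails when $g_1<3g_2$, which happens when the second loop is weighted heavily.

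## IX. Conclusion

For LQG systems that are detectable from their secure sensors, we determined the exact trade-off between attack-free and worst-case cost against attackers who see the inputs. The same convex set describes what one finite sample test can enforce and what an attacker can conceal from every test. When the secure sensors observe the plant, the vulnerable ones can be exploited with bounded total loss and arbitrarily small total risk.

The guarantees concern expected cumulative cost for a known model, and the constants have not been optimized. For hidden inputs, we determined the general region only when the attacker has no side channel. Combining hidden inputs with a side channel remains open.
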